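# Local Composite Losses: Universality at Locality Θ(√(d log d))

Claude

*Autonomous unpublished manuscript*

**Abstract**

A calm composite loss reads a single output of the model, yet a link turns it into a strictly proper loss. We determine how far this phenomenon extends. Call a loss $k$-local if each partial loss reads at most $k$ outputs. Working with continuous losses and links on open simplices, we show that every strictly proper loss on $d$ classes is represented exactly by an $O(\sqrt{d\log d})$-local loss with $O(d)$ outputs. This order is optimal: we construct an analytic strictly proper loss that requires locality $\Omega(\sqrt{d\log d})$, however many outputs are used. The lower bound persists under small perturbations of the Bayes risk. If one keeps exactly $d$ outputs, or convex partial losses, as calm losses do, then a Baire-typical smooth proper loss requires locality at least $d-1$.

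## 1 INTRODUCTION

A loss is local when the penalty for an observed class depends on only a small part of the prediction. Locality and properness are hard to reconcile. With at least three classes, the log loss is essentially the only smooth strictly proper loss that reads the probability of the observed class alone (Bernardo, 1979). Dawid et al. (2012) let each class read a neighborhood. Under conditions on the neighborhoods, they show that the Bayes risk must split into a Shannon term and a sum over cliques.

Bao and Charoenphakdee (2025) showed that a link relaxes this restriction. Their *calm* losses, including the focal and generalized cross-entropy losses, read one output per class. Nevertheless, each is a strictly proper loss composed with an inverse link, and that proper loss usually depends on the entire probability vector. Related representations appear in prediction markets: Chen and Pennock (2007) obtain the pseudospherical scores from separable utilities, and note that the Brier score lies outside their family.

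These results start from a local loss and find the proper loss behind it. We ask the converse question. How many outputs must each class read before *every* proper loss can be obtained? The identity link gives $d-1$. We are unaware of any better upper bound, or of any lower bound that grows with $d$.

In this article, we show that the answer is $\Theta(\sqrt{d\log d})$ when losses and links are continuous and the model may have extra outputs. After the preliminaries in Section 2, Section 3 states the construction (Theorem 4) and the matching lower bound (Theorem 5). It also shows that a typical loss admits no saving without extra outputs, or with convex partial losses (Theorem 6). Section 4 gives examples, including the hard loss. Section 5 explains the threshold by treating the classes as parties who verify a report. All proofs are in Appendix A.

## 2 BACKGROUND

Let $d\ge3$, and let $\triangle^d_+$ be the set of probability vectors in $\mathbb R^d$ with positive entries. We write $\mathbf e_y$ for a standard basis vector and $\mathbf r_S$ for the restriction of $\mathbf r$ to an index set $S$. Logarithms are natural. Constants in asymptotic notation are absolute unless stated otherwise.

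**Proper loss.** For a loss $\boldsymbol\ell:\triangle^d_+\to\mathbb R^d$, put
$$\underline L(\mathbf p):=\langle\mathbf p,\boldsymbol\ell(\mathbf p)\rangle,\qquad R(\mathbf p,\mathbf q):=\langle\mathbf p,\boldsymbol\ell(\mathbf q)\rangle-\underline L(\mathbf p).$$

**Definition 1.** *The loss $\boldsymbol\ell$ is* strictly proper *if $R(\mathbf p,\mathbf q)>0$ whenever $\mathbf p\ne\mathbf q$.*

Such a loss is injective, and its Bayes risk $\underline L$ is strictly concave. If $\boldsymbol\ell$ is also continuous, then $\underline L$ is differentiable and
$$\ell_y(\mathbf p)=\underline L(\mathbf p)+\mathrm D\underline L(\mathbf p)[\mathbf e_y-\mathbf p].\tag{1}$$
Conversely, Eq. (1) turns any differentiable strictly concave function into a continuous strictly proper loss (Savage, 1971).

**Calm loss.** We recall the result that we extend, restricted to the open simplex.

**Proposition 2** (Bao and Charoenphakdee, 2025). *Let $\lambda_y(\mathbf r)=f_y(r_y)$, where $f_y\in C^2((0,1))$ is nonnegative, $f_y'<0<f_y''$, and $f_y'(0+)=-\infty$. Then $\boldsymbol\lambda=\boldsymbol\ell\circ\boldsymbol\psi^{-1}$ for a strictly proper $\boldsymbol\ell$ and a homeomorphism $\boldsymbol\psi$ of $\triangle_+^d$.*

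## 3 LOCAL COMPOSITE REPRESENTATION

### 3.1 Locality under a Link

We relax Proposition 2 in two ways: a class may read several outputs, and the number $m$ of outputs may exceed $d$.

**Definition 3.** *A continuous loss $\boldsymbol\lambda:\triangle^m_+\to\mathbb R^d$ is* $k$-local *if each $\lambda_y(\mathbf r)$ is a function of $\mathbf r_{S_y}$, for some set $S_y\subseteq[m]$ with $|S_y|\le k$. It* represents *a strictly proper loss $\boldsymbol\ell$ if there is a continuous link $\boldsymbol\psi:\triangle^d_+\to\triangle^m_+$ such that, for every $\mathbf p\in\triangle^d_+$,*
$$\boldsymbol\lambda(\boldsymbol\psi(\mathbf p))=\boldsymbol\ell(\mathbf p)\qquad\text{and}\qquad\operatorname*{arg\,min}_{\mathbf r\in\triangle^m_+}\langle\mathbf p,\boldsymbol\lambda(\mathbf r)\rangle=\{\boldsymbol\psi(\mathbf p)\}.$$

The link is injective because $\boldsymbol\ell$ is, so $m\ge d$ by invariance of domain. On the image of the link we have $\boldsymbol\lambda=\boldsymbol\ell\circ\boldsymbol\psi^{-1}$, and reports outside this image are never optimal. Calm losses have $k=1$ and $m=d$.

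**Remark 1.** Merely matching Bayes risks would be trivial. If $\boldsymbol\pi:(0,1)\to\triangle_+^d$ is a space-filling curve, then the 1-local loss $\boldsymbol\ell(\boldsymbol\pi(r_1))$ has the same Bayes risk as $\boldsymbol\ell$. However, it has no continuous link.

### 3.2 The Threshold for Universality

Our main result consists of the next two theorems.

**Theorem 4** (Construction). *Every continuous strictly proper loss on $\triangle^d_+$ is represented by an $O(\sqrt{d\log d})$-local loss with $m=O(d)$ outputs. The number $m$ and the sets $S_y$ depend only on $d$.*

**Theorem 5** (Lower bound). *For every sufficiently large $d$, there are a concave piecewise linear function $H$ and a number $\eta>0$ with the following property. Let $\boldsymbol\ell$ be any continuous strictly proper loss with $\sup_{\triangle_+^d}|\underline L-H|\le\eta$. Then every $k$-local loss representing $\boldsymbol\ell$, with any number of outputs, has*
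$$k\ge\tfrac1{50}\sqrt{d\log d}.$$
*Some such $\boldsymbol\ell$ is bounded and analytic, with a strongly concave Bayes risk.*

Thus, above a constant multiple of $\sqrt{d\log d}$, local losses represent every continuous strictly proper loss exactly. Below another constant multiple, the Bayes risks they represent are not even uniformly dense.

### 3.3 Keeping the Features of Calm Losses

The construction in Theorem 4 gives up two features of calm losses, namely $m=d$ and convexity. Neither can be retained.

Let $\mathcal H$ be the set of $C^2$ functions on the closed simplex whose Hessian is negative definite everywhere. It is an open subset of a Banach space, and its elements define losses by Eq. (1).

**Theorem 6.** *The following holds for all $\underline L\in\mathcal H$ outside a meager set. If a $k$-local loss represents $\boldsymbol\ell$, and either $m=d$ or all its partial losses are convex, then $k\ge d-1$.*

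## 4 EXAMPLES

### 4.1 Spherical and Brier Scores

The calm loss $\lambda_y(\mathbf r)=2-2\sqrt{r_y}$ has the link $\psi_y(\mathbf p)=p_y^2/\|\mathbf p\|_2^2$. It represents the spherical score $2-2p_y/\|\mathbf p\|_2$.

Now add one output and set $\lambda_y(\mathbf r)=2-2\sqrt{r_y}-r_{d+1}$. Writing $q_y=\sqrt{r_y}$ for $y\le d$, we obtain
$$\langle\mathbf p,\boldsymbol\lambda(\mathbf r)\rangle=\|\mathbf q-\mathbf p\|_2^2+1-\|\mathbf p\|_2^2 .$$
Hence this convex 2-local loss represents the Brier score $\|\mathbf p-\mathbf e_y\|_2^2$.

### 4.2 A Loss Built from Matchings

This is the example behind Theorem 5. Group the classes into $n=\lfloor d/2\rfloor$ blocks of two. For each matching $\mathcal M$ on $[n]$, choose unit vectors $\mathbf a_{\mathcal M},\mathbf b_{\mathcal M}\in\mathbb R^2_{>0}$, with all chosen vectors distinct. Define
$$Z_{\mathcal M}:=\big\{(\mathbf z_1,\dots,\mathbf z_n)\in\{\mathbf a_{\mathcal M},\mathbf b_{\mathcal M}\}^n\ \big|\ \mathbf z_i=\mathbf z_{i'}\text{ for all }\{i,i'\}\in\mathcal M\big\},$$
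appending a zero coordinate if $d$ is odd. Put
$$Z:=\bigcup_{\mathcal M}Z_{\mathcal M},\qquad H(\mathbf p):=-\max_{\mathbf z\in Z}\langle\mathbf p,\mathbf z\rangle .$$
Let $1-\kappa$ be the largest inner product of two distinct chosen vectors, and set $\eta:=\kappa/13$. For $\beta=\eta/(1+\log|Z|)$, the function
$$\underline L(\mathbf p)=-\beta\log\sum_{\mathbf z\in Z}\exp\big(\langle\mathbf p,\mathbf z\rangle/\beta\big)-\beta\|\mathbf p\|_2^2$$
is analytic, strongly concave, and within $\eta$ of $H$ on the closed simplex. It gives the last assertion of Theorem 5.

## 5 ANOTHER VIEW OF LOCALITY FROM DISTRIBUTED VERIFICATION

Think of class $y$ as *accepting* a report if the outputs it reads coincide with those of $\boldsymbol\psi(\mathbf p^y)$ for some witness $\mathbf p^y$. Different classes may have different witnesses. A rejecting class can impose a large penalty, but that penalty has little effect when the class has small probability. Therefore *every subset* of accepting classes must, on its own, have jointly attainable loss values.

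The following lemma achieves this up to an arbitrarily small error. It is the core of the construction.

**Lemma 7** (Gluing). *There are $M=O(d)$ and sets $S_1,\dots,S_d\subseteq[M]$ of size $O(\sqrt{d\log d})$ such that, for every nonempty compact $X\subset\mathbb R^d$ and every $\varepsilon>0$, some continuous $\boldsymbol\sigma:X\to\mathbb R^M$ has the following property. Let $\emptyset\ne A\subseteq[d]$, and let $\mathbf x^y\in X$ for $y\in A$ satisfy*
$$\boldsymbol\sigma(\mathbf x^y)_{S_y\cap S_{y'}}=\boldsymbol\sigma(\mathbf x^{y'})_{S_y\cap S_{y'}}\qquad\text{for all }y,y'\in A.$$
*Then some $y^*\in A$ satisfies $|x^{y^*}_y-x^y_y|\le\varepsilon$ for all $y\in A$.*

If some class rejects, its penalty and strict properness together absorb the error. If all classes accept, we need an exact test.

**Lemma 8** (Exact test). *Let $J$ be a positive multiple of $60$, and let $n=J^2/120$. There is a continuous map $\boldsymbol\Phi:[0,1]^n\to\mathbb R^{J^2}$ that contains its input among its coordinates. There are also $6n$ index sets of size $O(1)$ and $2J$ index sets of size $J$, covering $[J^2]$, with the following property. For any $Y\subseteq[0,1]^n$, if $\mathbf w_I\in\boldsymbol\Phi(Y)_I$ for each of these sets $I$, then $\mathbf w\in\boldsymbol\Phi(Y)$.*

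The lower bound comes from a bottleneck: below the threshold, many disjoint pairs must communicate through too few outputs.

**Lemma 9** (Bottleneck). *Let $n$ be sufficiently large, and let $Q_1,\dots,Q_n$ be sets of size at most $\frac1{16}\sqrt{n\log n}$. Then there are a set $T$ and a matching $\mathcal M$ on $[n]$ such that $|T|<|\mathcal M|$ and $Q_i\cap Q_{i'}\subseteq T$ for all $\{i,i'\}\in\mathcal M$.*

**Remark 2** (Origins of the tools). The shifted grids and staircases in our proofs come from the superposition theorem of Kolmogorov (1957), whose Baire-category proof is due to Kahane (1975). Kolmogorov's formula has order $d^2$ terms, so dividing it among the classes gives no saving. It also gives no guarantee when only some classes accept. Describing a set as the range of a local map has a Boolean analogue in Beyersdorff et al. (2013).

Lemma 7 uses storage through expanding set systems, as in Buhrman et al. (2002). Lemma 8 uses product codes, large components of expanders (Alon and Chung, 1988), and a continuous form of distance labels (Korman et al., 2010). Lemma 9 adapts cell sampling (Panigrahy et al., 2010). Splicing two reports is the message-space argument of Mount and Reiter (1974). The convex case of Theorem 6 follows the entropy method of Vitushkin and Kolmogorov (see Kolmogorov and Tikhomirov, 1959).

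## 6 CONCLUSION

Representing all continuous strictly proper losses through continuous links takes locality $\Theta(\sqrt{d\log d})$ when extra outputs are allowed. With exactly $d$ outputs, or with convex partial losses, it takes at least $d-1$. Our construction is an existence result with large constants and no smoothness guarantee, and we do not propose it for training. It remains open how few extra outputs suffice for sublinear locality.

## A PROOFS

### A.1 Gluing

We identify a graph on $[d]$ with its edge set. Call it *$s$-small* if it has maximum degree at most $s$ and at most $s^2$ edges.

**Lemma 10.** *For every integer $s\ge1$, there are $m_s=\lceil20000s^2\log d\rceil$ sets $E^s_1,\dots,E^s_{m_s}\subseteq[d]$, with each class in $O(s\log d)$ of them, such that every nonempty $s$-small graph $F$ satisfies:*

*(a) at least $|F|\log d$ of the sets contain an edge of $F$;*

*(b) more than three quarters of the edges of $F$ are the only edge of $F$ inside some $E^s_j$.*

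*Proof.* Put each class into each set independently with probability $\pi=1/(5s)$. A given edge of $F$ is the only edge of $F$ inside $E_j^s$ with probability at least
$$\pi^2(1-2s\pi-s^2\pi^2)\ge\pi^2/2.$$
Fix $F'\subseteq F$ with $|F'|\ge|F|/4$. Count the sets that contain exactly one edge of $F$, with that edge in $F'$. This count is binomial with mean at least $100|F|\log d$. By Chernoff's bound, it is below $50|F|\log d$ with probability at most $d^{-12|F|}$.

There are at most $d^{2u}$ pairs $(F,F')$ with $|F|=u$. So, with probability above $1/2$, every count is at least $50|F|\log d$. Taking $F'=F$ gives (a). If (b) failed, the edges violating it would form an $F'$ with count zero. Finally, Chernoff's bound shows that, with probability above $1/2$, every class lies in at most $2\pi m_s$ sets. ∎

*Proof of Lemma 7.* All open and closed sets are relative to $X$. We use two elementary devices.

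- *Registers.* Let $U_1,U_2,\dots$ be finitely many disjoint open sets, and let $\mathbf f_i:X\to\mathbb R^2$ be continuous. Choose continuous $\omega_i\ge0$, positive exactly on $U_i$. A register is the map $\sum_i\omega_i\cdot(1,i,\mathbf f_i)$ into $\mathbb R^4$. If $\mathbf x\in U_i$ and $\mathbf x'$ has the same register value, then $\mathbf x'\in U_i$ and $\mathbf f_i(\mathbf x')=\mathbf f_i(\mathbf x)$.
- *Swelling.* By compactness, finitely many closed sets $C_i$ have open neighborhoods $O_i$ such that a subfamily of the closures $\overline O_i$ has a common point only if the corresponding sets $C_i$ do.

Say that a pair $e$ of classes is *settled* at $\mathbf x$ if the following holds: whenever $\mathbf x'$ agrees with $\mathbf x$ on the registers read by both classes, $|x'_y-x_y|\le\varepsilon$ for both $y\in e$.

For closed sets $C_e$ indexed by pairs, write $F(\mathbf x)=\{e\mid\mathbf x\in C_e\}$. Call the family *$s$-sparse* if every $F(\mathbf x)$ has at most $2s$ vertices of degree above $s$, and deleting these vertices leaves at most $s^2$ edges.

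**Step 1: settling most pairs.** Let $s_0\ge2$ be the least power of two with $s_0^2\log d>4d$. For $j\in[m_{s_0}]$, define
$$W_j:=\{\mathbf x\in X\mid x_y\in\varepsilon(\mathbb Z+j/m_{s_0})\text{ for some }y\}.$$
Each point lies in at most $d$ of these closed sets. The complement of $W_j$ is partitioned by finitely many open cubes of side $\varepsilon$. Create a register that identifies the cube, and let the classes in $E_j^{s_0}$ read it. Then $e$ is settled outside
$$C_e:=\bigcap_{j:\,e\subseteq E_j^{s_0}}W_j.$$

By Lemma 10(a), no $F(\mathbf x)$ contains an $s_0$-small subgraph with $s_0^2/4$ edges, since $\mathbf x$ would then lie in more than $d$ sets $W_j$. Hence fewer than $s_0^2/4$ edges remain after deleting the vertices of degree above $s_0$.

There are also fewer than $s_0/2$ such vertices. Otherwise, choose $s_0/2$ of them, and take $s_0/2$ edges from each to unchosen vertices. This is a forbidden subgraph. Thus $(C_e)$ is $s_0$-sparse.

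**Step 2: halving the sparsity.** Suppose $(C_e)$ is $s$-sparse, where $s\ge1$ is a power of two. Swell the closed sets $\{\mathbf x\mid\deg_{F(\mathbf x)}y>s\}$ to open sets $V_y^s$. Each point lies in at most $2s$ of them.

For $e=\{y,y'\}$, put $C'_e:=C_e\setminus(V^s_y\cup V^s_{y'})$. These sets are closed, and their graphs are $s$-small. Swell them to open sets $O_e$. Every graph $\{e\mid\mathbf x\in\overline O_e\}$ is then $s$-small too.

For $j\in[m_s]$ and $e\subseteq E_j^s$, define
$$U_{j,e}:=O_e\setminus\bigcup_{e'\subseteq E_j^s,\ e'\ne e}\overline O_{e'}.$$
For fixed $j$, these open sets are disjoint. Create a register, read by the classes in $E_j^s$, that carries $(x_y,x_{y'})$ on $U_{j,\{y,y'\}}$. It settles $e$ on $U_{j,e}$.

Put $C''_e:=C'_e\setminus\bigcup_jU_{j,e}$, which is closed. By Lemma 10(b), the graphs of this family have fewer than $s^2/4$ edges. The family is therefore $(s/2)$-sparse, and all its sets are empty if $s=1$.

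Apply this step for $s=s_0,s_0/2,\dots,1$, and let
$$V_y:=\bigcup_sV_y^s,\qquad B(\mathbf x):=\{y\mid\mathbf x\in V_y\}.$$
Then $|B(\mathbf x)|\le4s_0$, and every pair disjoint from $B(\mathbf x)$ is settled at $\mathbf x$.

**Step 3: broadcasting the exceptions.** Choose continuous $\omega_y\ge0$, positive exactly on $V_y$. The vectors $(\omega_y(\mathbf x))_y$ and $(\omega_y(\mathbf x)x_y)_y$ have at most $4s_0$ nonzero entries. By the Vandermonde determinant, such a vector $\mathbf v$ is determined by the sums $\sum_yy^iv_y$ for $0\le i<8s_0$. Let every class read these sums for both vectors.

Let $\boldsymbol\sigma$ consist of all the registers and sums. It has $O(s_0^2\log d)=O(d)$ coordinates. Each class reads $O(s_0\log d)=O(\sqrt{d\log d})$ of them, in a pattern independent of $X$ and $\varepsilon$.

Now take witnesses $\mathbf x^y$ as in the statement. By Step 3, they all have the same set $B=B(\mathbf x^y)$ and the same coordinates in $B$. If $A\subseteq B$, any $y^*\in A$ works. Otherwise, choose $y^*\in A\setminus B$. For every other $y\in A\setminus B$, the pair $\{y^*,y\}$ is settled at $\mathbf x^{y^*}$, which gives the claim. ∎

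### A.2 Exact Test

Fix a graph $G$ on $[6n]$, of maximum degree at most $100$, in which any two disjoint sets of $n$ vertices are joined by an edge. The edges $\{v,\pi(v)\}$ of $50$ independent random permutations $\pi$ give such a graph with positive probability, because $4^{6n}(5/6)^{50n}<1$.

Every set of at least $4n$ vertices induces a component with more than $3n$ vertices, which we call its *large component*. Indeed, suppose all components had fewer than $n$ vertices. Some union of them would have between $n$ and $2n$ vertices and no edge to the rest, which is impossible. So one component has at least $n$ vertices, and fewer than $n$ vertices of the set lie outside it.

A *system* is a family of continuous maps $\boldsymbol\phi_v=(\mathbf a_v,\mathbf b_v):[0,1]^n\to\mathbb R^2\times\mathbb R^2$, indexed by the vertices. Systems carry the uniform norm. A tuple $(\mathbf x^v)_{v\in[6n]}$ of points of the cube is *consistent* if $\boldsymbol\phi_u(\mathbf x^v)=\boldsymbol\phi_u(\mathbf x^u)$ for all ordered pairs of adjacent vertices.

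**Lemma 11.** *There is a system for which every consistent tuple contains some point more than $n$ times.*

*Proof.* For a family $\mathcal U=(U_v)$ of relatively open subsets of the cube, put $\mathcal U(\mathbf x)=\{v\mid\mathbf x\in U_v\}$. We use the following terms.

- $\mathcal U$ is *ample* if $|\mathcal U(\mathbf x)|\ge5n$ for all $\mathbf x$.
- $\mathcal U$ is *connected* if every $\mathcal U(\mathbf x)$ induces a connected subgraph with more than $3n$ vertices.
- A system *enforces* $\mathcal U$ if every consistent tuple has $\mathbf x^v\in U_v$ for some $v$.
- A system is *ready* if the images of all $\mathbf a_v$ and $\mathbf b_v$ lie in finitely many lines, and it enforces a connected family $\mathcal U$ such that either all $\mathbf a_v(U_v)$ are finite or all $\mathbf b_v(U_v)$ are finite.

Enforcing a fixed family is an open condition on systems, because the product of the complements of the $U_v$ is compact. The zero system is ready: take $U_v$ to be the cube on the large component of $G$, and empty elsewhere.

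*Claim. For every ample family $\mathcal T$, every ready system can be approximated arbitrarily well by ready systems enforcing $\mathcal T$.*

By symmetry, assume that all $\mathbf a_v(U_v)$ are finite. We make two perturbations, small enough that $\mathcal U$ remains enforced.

First, divide $[0,1]$ into short intervals. In the interior of each, choose $6n$ disjoint nondegenerate closed subintervals, one per vertex. Let $\zeta_v$ be the continuous staircase that fixes the division points, is affine on the subintervals of $v$, and is locally constant elsewhere. Replace $\mathbf b_v$ by
$$\mathbf b'_v(\mathbf x):=\mathbf b_v(\zeta_v(x_1),\dots,\zeta_v(x_n)).$$
This is a small change by uniform continuity.

Let $O_v$ be the set of points with no coordinate in a subinterval of $v$. The family $\mathcal O$ is ample, and $\mathbf b_v'(O_v)$ is finite. Define $\mathcal U'(\mathbf x)$ to be the large component of $\mathcal O(\mathbf x)\cap\mathcal T(\mathbf x)$. Near any given point, this intersection can only gain vertices. Hence the sets $U'_v$ are open, and $\mathcal U'$ is a connected family.

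Second, choose continuous $[0,1]$-valued functions $\omega_v$ and $\omega'_v$, positive exactly on $U_v$ and $U'_v$, respectively. Define
$$h_v:=\max_{v=v_0,v_1,\dots,v_t}2^{-t}\,\omega_{v_0}\cdots\omega_{v_t}\,\omega'_{v_t},$$
where the maximum runs over simple paths starting at $v$, with $t\ge0$. Since $\mathcal U(\mathbf x)$ is connected and meets $\mathcal U'(\mathbf x)$, the continuous function $h_v$ is positive exactly on $U_v$. Deleting the first vertex of an optimal path shows that
$$\mathbf x\in U_v\setminus U'_v\ \Longrightarrow\ h_u(\mathbf x)\ge2h_v(\mathbf x)\text{ for some neighbor }u\text{ of }v.\tag{2}$$

Choose a direction $\mathbf c$ parallel to none of the given lines, and put $\mathbf a'_v:=\mathbf a_v+\delta h_v\mathbf c$. For small $\delta>0$, the finitely many segments $\mathbf z+(0,\delta]\mathbf c$ with $\mathbf z\in\mathbf a_v(U_v)$ are disjoint and avoid those lines. So the value of $\mathbf a'_v$ determines the value of $h_v$. All images still lie in finitely many lines.

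Take a consistent tuple for the new system, and let $v$ maximize $h_v(\mathbf x^v)$. The maximum is positive because $\mathcal U$ is enforced. If $\mathbf x^v\notin U'_v$, then consistency and Eq. (2) give a neighbor $u$ with
$$h_u(\mathbf x^u)=h_u(\mathbf x^v)\ge2h_v(\mathbf x^v),$$
a contradiction. Thus $\mathcal U'$ is enforced. Since $U'_v\subseteq O_v\cap T_v$, the new system is ready and enforces $\mathcal T$. This proves the claim.

Apply Baire's theorem in the closure of the set of ready systems. We obtain one system that enforces all of the countably many ample families whose members are complements of closed rational balls.

Suppose a consistent tuple contains no point more than $n$ times. Surround its distinct points by disjoint closed rational balls, and let $T_v$ be the complement of the ball containing $\mathbf x^v$. This family is ample and is not enforced, a contradiction. ∎

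*Proof of Lemma 8.* Consider the linear space of $J\times J$ arrays in which every row and every column lists the values at $1,\dots,J$ of a polynomial of degree below $J/2$. The upper-left quarter of such an array can be prescribed freely, and it determines the rest linearly. A nonzero array has more than $J/2$ nonzero rows, and hence more than $J^2/4$ nonzero entries.

Partition the cells into $6n$ blocks, each with five cells inside that quarter and fifteen outside. Let $\boldsymbol\Phi(\mathbf x)$ be the array whose five prescribed cells in block $v$ hold $(\boldsymbol\phi_v(\mathbf x),x_v)$. Here $\boldsymbol\phi$ is the system of Lemma 11, and $x_v:=0$ for $v>n$. The index sets are the rows, the columns, and, for each $v$, the union of the blocks of $v$ and its neighbors.

Let $\mathbf w$ satisfy the hypothesis. The row and column tests place it in our linear space. Each vertex test supplies a point $\mathbf x^v\in Y$, and these points form a consistent tuple. Hence some $\mathbf x\in Y$ equals $\mathbf x^v$ on a set of more than $n$ vertices.

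The arrays $\mathbf w$ and $\boldsymbol\Phi(\mathbf x)$ agree on the blocks of these vertices and their neighbors. By the choice of $G$, fewer than $n$ blocks remain. The two arrays thus differ in fewer than $20n=J^2/6$ cells, so they are equal. ∎

### A.3 Proof of Theorem 4

**Step 1: compact sets of probabilities.** Fix a nonempty compact $P\subset\triangle^d_+$. We construct a continuous map $\boldsymbol\psi:P\to[-1,1]^N$ and a bounded continuous loss $\boldsymbol\lambda:\mathbb R^N\to\mathbb R^d$, where $N=O(d)$. The reading sets $S_y$ will depend only on $d$, cover $[N]$, and have size $O(\sqrt{d\log d})$. Moreover:

(i) $\boldsymbol\lambda\circ\boldsymbol\psi=\boldsymbol\ell$ on $P$;

(ii) $\langle\mathbf p,\boldsymbol\lambda(\mathbf w)\rangle\ge\underline L(\mathbf p)$ for all $\mathbf p\in\triangle^d_+$ and all $\mathbf w$;

(iii) if $\mathbf w_{S_y}\in\boldsymbol\psi(P)_{S_y}$ for all $y$, then $\mathbf w\in\boldsymbol\psi(P)$;

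(iv) $\boldsymbol\psi(\mathbf p)_{S_1}$ determines $\min_yp_y$.

Define the nondecreasing function
$$\gamma(t):=\inf\{R(\mathbf p,\mathbf q)+tp_y\mid\mathbf p\in\triangle^d_+,\ \mathbf q\in P,\ y\in[d]\}.$$
It is positive for $t>0$. To see this, let $2c$ be the smallest coordinate occurring in $P$. If $p_y\ge c$, the second term is at least $tc$. Otherwise, convexity of $R(\cdot,\mathbf q)$ gives $R(\mathbf p,\mathbf q)\ge R(\mathbf p',\mathbf q)$, where $\mathbf p'$ is the point between $\mathbf q$ and $\mathbf p$ with $\|\mathbf p'-\mathbf q\|_\infty=c$. These pairs $(\mathbf p',\mathbf q)$ lie in a compact set on which $R$ is continuous and positive.

By the definition of $\gamma$, property (ii) holds at $\mathbf w$ whenever
$$\boldsymbol\lambda(\mathbf w)\ge\boldsymbol\ell(\mathbf q)-\gamma(t)\mathbf 1+t\mathbf e_y\tag{3}$$
holds coordinatewise for some $\mathbf q\in P$, $t>0$, and $y$.

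Apply Lemma 7 with $X=\boldsymbol\ell(P)$ and $\varepsilon=\gamma(1)/2$. Then apply Lemma 8, with $J=O(\sqrt d)$, to the set of vectors
$$\big(\min\nolimits_yp_y,\ \boldsymbol\ell(\mathbf p),\ \boldsymbol\sigma(\boldsymbol\ell(\mathbf p))\big),\qquad\mathbf p\in P,$$
rescaled into the unit cube and padded with zeros. Let $\boldsymbol\psi(\mathbf p)$ be the resulting array, rescaled into $[-1,1]^N$. Both rescalings are coordinatewise and invertible.

Class $y$ reads the coordinates carrying $\min_{y'}p_{y'}$ and $\ell_y(\mathbf p)$, together with its coordinates of $\boldsymbol\sigma$. We also distribute the index sets of Lemma 8 so that each class reads $O(1)$ of them. This gives the stated sizes, as well as (iii) and (iv).

It suffices to define $\boldsymbol\lambda$ on $[-1,1]^N$, since coordinatewise clipping extends it to $\mathbb R^N$. Let $z_y(\mathbf w)$ be the affine function of one coordinate that satisfies $z_y(\boldsymbol\psi(\mathbf p))=\ell_y(\mathbf p)$. Put
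$$\delta_y(\mathbf w):=\operatorname{dist}\big(\mathbf w_{S_y},\boldsymbol\psi(P)_{S_y}\big),\qquad\delta(\mathbf w):=\max_y\delta_y(\mathbf w).$$

Compactness gives two facts. First, by (iii),
$$g(t):=\max_{\delta(\mathbf w)\le t}\ \min_{\mathbf q\in P}\|\mathbf z(\mathbf w)-\boldsymbol\ell(\mathbf q)\|_\infty\to0\qquad\text{as }t\downarrow0.$$
Second, for all sufficiently small $t_1>0$, every $\mathbf w$ admits a point $\mathbf q\in P$ such that
$$z_y(\mathbf w)\ge\ell_y(\mathbf q)-\gamma(1)\qquad\text{for all $y$ with }\delta_y(\mathbf w)\le t_1.\tag{4}$$
Otherwise, take counterexamples with $t_1\to0$. Pass to a convergent subsequence on which the set $A$ of classes appearing in Eq. (4) is fixed. At the limit, each class in $A$ has a witness in $P$. Lemma 7 then gives Eq. (4) on $A$ with $\gamma(1)/2$ in place of $\gamma(1)$, contradicting the choice of the sequence.

Choose $t_1>t_2>\dots\to0$ such that Eq. (4) holds and $g(t_i)\le\gamma(1/i)$ for all $i$. Choose a continuous nondecreasing function $\mu$ with
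$$\mu(0)=0,\qquad\mu(t_{i+1})\ge1/i,\qquad\mu(t_1)\ge1+\max_{\mathbf w,\ \mathbf q\in P}\|\mathbf z(\mathbf w)-\boldsymbol\ell(\mathbf q)\|_\infty.$$
Define
$$\lambda_y(\mathbf w):=z_y(\mathbf w)+\mu(\delta_y(\mathbf w)).$$
Property (i) is immediate. To check (ii), let $y$ attain $\delta(\mathbf w)$.

- If $\delta(\mathbf w)=0$, then (ii) follows from (iii) and properness.
- If $t_{i+1}<\delta(\mathbf w)\le t_i$, then Eq. (3) holds with $t=1/i$.
- If $\delta(\mathbf w)>t_1$, then Eq. (3) holds with $t=1$ and the point $\mathbf q$ from Eq. (4).

**Step 2: the open simplex.** For integers $i\ge0$, apply Step 1 to
$$P_i:=\{\mathbf p\mid\min\nolimits_yp_y\ge1/(i+d)\},$$
obtaining $\boldsymbol\psi^i$ and $\boldsymbol\lambda^i$. The functions $\chi_i(\theta):=\max\{0,1-|1/\theta-i|\}$ form a locally finite partition of unity on $(0,\infty)$. At each point, at most one function of each parity is positive.

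Use reports $(\theta,\mathbf w^0,\mathbf w^1)\in(0,\infty)\times\mathbb R^{2N}$, with the continuous link
$$\theta=\min_yp_y,\qquad\mathbf w^b=\sum_{i\equiv b\ (\mathrm{mod}\ 2)}\chi_i(\theta)\boldsymbol\psi^i(\mathbf p).$$
Terms with zero coefficient are omitted, and the other terms have $\mathbf p\in P_i$.

Class $y$ reads $(\theta,\mathbf w^0_{S_y},\mathbf w^1_{S_y})$. Let $\Delta_y$ be the distance from this vector to the set of values it takes along the link. That set is closed in $\{\theta>0\}$, because the sets $P_i$ are compact. Define
$$\lambda_y:=\Delta_y+\sum_{i:\,\chi_i(\theta)>0}\chi_i(\theta)\,\lambda^i_y\!\left(\frac{\mathbf w^{\,i\bmod2}}{\chi_i(\theta)}\right).$$
This loss is continuous because each $\boldsymbol\lambda^i$ is bounded. By (i), it equals $\boldsymbol\ell$ along the link. By (ii), its conditional risk is at least $\underline L(\mathbf p)+\sum_yp_y\Delta_y$. Hence the link gives a minimizer.

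Conversely, every minimizer has $\Delta_y=0$ for all $y$. Whenever $\chi_i(\theta)>0$, property (iii) then gives $\mathbf w^{\,i\bmod2}=\chi_i(\theta)\boldsymbol\psi^i(\mathbf q^i)$ for some $\mathbf q^i\in P_i$. The excess risk is $\sum_i\chi_i(\theta)R(\mathbf p,\mathbf q^i)$, so each $\mathbf q^i$ equals $\mathbf p$. Property (iv) and $\Delta_1=0$ now give $\theta=\min_yp_y$. If no $\chi_i(\theta)$ of parity $b$ is positive, then $\mathbf w^b=\mathbf 0$, because the sets $S_y$ cover $[N]$. The minimizer is therefore unique.

Finally, let $m=2N+2$. Take $(\theta,\mathbf w^0+2\cdot\mathbf 1,\mathbf w^1+2\cdot\mathbf 1)/(3m)$ as the first $m-1$ coordinates of $\mathbf r$, and let the last coordinate complete their sum to one. The link takes values in $\triangle^m_+$. Every $\mathbf r\in\triangle^m_+$ decodes coordinatewise and injectively to a report as above, so locality and uniqueness are preserved. ∎

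### A.4 Lower Bound

*Proof of Lemma 9.* Put $K=\frac1{16}\sqrt{n\log n}$, and let $D_j$ be the number of sets containing the element $j$. Include each $j$ in $T$ independently with probability
$$\rho_j:=\min\{1,D_j/(40K)\}.$$
Then $\mathbb E|T|\le n/40$, so $|T|\le n/20$ with probability at least $1/2$.

Let $\pi_{ii'}:=\mathbb P(Q_i\cap Q_{i'}\subseteq T)$. Since $x\log(1/x)\le1/e$, every $i$ satisfies
$$\sum_{i'\ne i}\log\frac1{\pi_{ii'}}\le\sum_{j\in Q_i}D_j\log\frac1{\rho_j}\le15K^2.$$
Call a pair *likely* if $\pi_{ii'}\ge n^{-1/4}$. Each $i$ has at most $60K^2/\log n<n/4$ unlikely partners, and hence at least $n/2$ likely ones.

Give each likely pair the weight
$$\xi_{ii'}:=\frac{\mathbb 1[Q_i\cap Q_{i'}\subseteq T]}{n\pi_{ii'}},$$
and give all other pairs weight zero. Then $\xi_i:=\sum_{i'}\xi_{ii'}$ has mean in $[1/2,1]$.

The terms $\xi_{ii'}$ and $\xi_{ii''}$ are independent unless $i'=i''$ or $Q_i\cap Q_{i'}\cap Q_{i''}$ contains an element with $D_j<40K$. There are at most $n+K(40K)^2$ such ordered pairs, and each has covariance at most $n^{-7/4}$. Thus $\operatorname{Var}\xi_i=o(1)$, uniformly in $i$. For large $n$, Markov's inequality lets us fix $T$ with
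$$|T|\le n/20,\qquad\sum_i|\xi_i-\mathbb E\xi_i|\le n/20.$$

Let $\mathcal M$ be a maximal matching among the pairs of positive weight. Its endpoints meet every such pair. Therefore
$$\frac n4-\frac n{40}\le\frac12\sum_i\xi_i\le\sum_{i\text{ matched}}\xi_i\le2|\mathcal M|+\frac n{20},$$
and $|\mathcal M|\ge7n/80>|T|$. ∎

*Proof of Theorem 5.* Take $Z$, $H$, $\kappa$, and $\eta$ from Section 4.2. For $\mathbf z\in\operatorname{conv}Z$, let $\mathbf p(\mathbf z)$ maximize
$$\underline L(\mathbf p)+\langle\mathbf p,\mathbf z\rangle+\frac\eta d\sum_y\log p_y$$
over $\triangle^d_+$. The objective is strictly concave, and it tends to $-\infty$ at the boundary uniformly in $\mathbf z$. Hence $\mathbf p(\mathbf z)$ is well defined and continuous.

At $\mathbf p=\mathbf p(\mathbf z)$, the derivative along $\mathbf e_y-\mathbf p$ vanishes. By Eq. (1),
$$\ell_y(\mathbf p)+z_y=\underline L(\mathbf p)+\langle\mathbf p,\mathbf z\rangle+\eta-\frac{\eta}{dp_y}\le2\eta.\tag{5}$$

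Suppose a $k$-local loss $\boldsymbol\lambda$ represents $\boldsymbol\ell$, with $k<\frac1{50}\sqrt{d\log d}$. Let $Q_i$ be the union of the two reading sets of block $i$. For large $d$, we have $2k\le\frac1{16}\sqrt{n\log n}$, so Lemma 9 supplies $T$ and $\mathcal M$. Write $\mathbf a=\mathbf a_{\mathcal M}$ and $\mathbf b=\mathbf b_{\mathcal M}$.

For $\mathbf t\in[0,1]^{\mathcal M}$, define $\mathbf z(\mathbf t)\in\operatorname{conv}Z_{\mathcal M}$ as follows. Both blocks of each edge $e$ receive $(1-t_e)\mathbf a+t_e\mathbf b$, and unmatched blocks receive $\mathbf a$. Put $\mathbf r(\mathbf t):=\boldsymbol\psi(\mathbf p(\mathbf z(\mathbf t)))$.

Since $|T|<|\mathcal M|$, the Borsuk–Ulam theorem gives a boundary point $\mathbf t$ of the cube such that $\mathbf r:=\mathbf r(\mathbf t)$ and $\mathbf r':=\mathbf r(\mathbf 1-\mathbf t)$ agree on $T$. After exchanging the two points if necessary, $t_e=0$ for some edge $e=\{i,i'\}$.

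The reports agree on $Q_i\cap Q_{i'}$, so they can be spliced on $Q:=Q_i\cup Q_{i'}$ in two ways: use $\mathbf r$ on $Q_i$ and $\mathbf r'$ on $Q_{i'}$, or the reverse. We have $|Q|\le4k<d\le m$, so the masses of the two spliced vectors sum to less than $2$. One of them therefore has mass below $1$ and extends to a report $\widehat{\mathbf r}\in\triangle^m_+$.

Let $\mathbf q\in\mathbb R^d$ have blocks $(\mathbf a,\mathbf b)$ or $(\mathbf b,\mathbf a)$ at $(i,i')$, according to the chosen splice, and zeros elsewhere. Locality and Eq. (5) give
$$\langle\mathbf q,\boldsymbol\lambda(\widehat{\mathbf r})\rangle\le-2+2\eta\|\mathbf q\|_1.$$

On the other hand, $\langle\mathbf p,\boldsymbol\lambda(\widehat{\mathbf r})\rangle\ge H(\mathbf p)-\eta$ on the open simplex, and by continuity on its closure. No point of $Z$ agrees with $\mathbf q$ on both blocks $i$ and $i'$, so $H(\mathbf q)\ge-2+\kappa$. By homogeneity of $H$,
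$$\langle\mathbf q,\boldsymbol\lambda(\widehat{\mathbf r})\rangle\ge-2+\kappa-\eta\|\mathbf q\|_1.$$
Since $\|\mathbf q\|_1\le4$, we obtain $\kappa\le12\eta$. This contradicts $\eta=\kappa/13$. ∎

### A.5 Proof of Theorem 6

Here $d$ is fixed, and constants may depend on all fixed data. By enlarging the reading sets, it suffices to exclude $k=d-2$.

**The case $m=d$.** By invariance of domain, the image of the link is open. For every $N$, it therefore contains a grid of $t=N^{d-1}$ reports
$$\mathbf r^0+\tau\sum_{j<d}i_j(\mathbf e_j-\mathbf e_d),\qquad i_j\in[N].$$
Each coordinate takes at most $dN$ values on this grid. So all partial losses together take at most $d(dN)^{d-2}$ values, which is less than $t$ for large $N$. Hence there are distinct points $\mathbf p^1,\dots,\mathbf p^t$, a pattern $\nu:[t]\times[d]\to[t-1]$, and a vector $\mathbf w\in\mathbb R^{t-1}$ with
$$\ell_y(\mathbf p^i)=w_{\nu(i,y)}\qquad\text{for all }i,y.\tag{6}$$

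Fix $t$, $\nu$, and a positive rational lower bound on the coordinates and mutual distances of these points. By compactness, the Bayes risks admitting a solution of Eq. (6) form a closed subset of $\mathcal H$. We show that it has empty interior.

Perturb any given Bayes risk by an element of $\Theta$, the space of polynomials of degree at most $2t-1$ on the simplex. These polynomials interpolate arbitrary values and gradients at $t$ distinct points. By Eq. (1), the $td$ equations (6) thus have full rank in the perturbation.

Their solutions, in the perturbation, the distinct points, and $\mathbf w$, form a $C^1$ manifold of dimension
$$\dim\Theta+t(d-1)+(t-1)-td=\dim\Theta-1.$$
Its projection to $\Theta$ has measure zero, so arbitrarily small perturbations admit no solution. There are countably many choices of the fixed data, and hence the exceptional set is meager.

**The convex case.** Fix a closed ball $B\subset\triangle^d_+$. Its image under the link lies in
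$$\mathcal R_c:=\{\mathbf r\in\triangle^m_+\mid\min\nolimits_jr_j\ge c\}$$
for some rational $c\in(0,1/m)$. On the projection of $\mathcal R_c$ to $S_y$, each partial loss is a convex function of $k$ variables. Its magnitude and Lipschitz constant are bounded there by some integer $C$.

Fix $m$, the reading sets, $c$, and $C$. Bronshtein (1976) proved that uniformly bounded, uniformly Lipschitz convex functions on a convex body in $\mathbb R^k$ have uniform $\varepsilon$-nets of size $\exp(O(\varepsilon^{-k/2}))$. For $\mathbf p\in B$, we have $\underline L(\mathbf p)=\min_{\mathbf r\in\mathcal R_c}\langle\mathbf p,\boldsymbol\lambda(\mathbf r)\rangle$. The restrictions to $B$ of the represented Bayes risks therefore have nets of size $\exp(O(\varepsilon^{-k/2}))$, and so does their uniform closure.

Every open ball in $\mathcal H$, restricted to $B$, requires nets of size $\exp(\Omega(\varepsilon^{-(d-1)/2}))$. Indeed, one can add independently signed bumps, of radius $\rho$ and height a small multiple of $\rho^2$, on $\Omega(\rho^{-(d-1)})$ disjoint balls in $B$.

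Since $k<d-1$, the represented Bayes risks are nowhere dense for each choice of the fixed data. There are countably many such choices, which completes the proof. ∎
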